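# A FACTORIAL LAW FOR THE WORKING SET SIZE IN TRAINING GAUSSIAN SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition algorithms train a support vector machine (SVM) by changing $q$ dual variables per iteration. We determine how many iterations they need on $l$ random noisy samples, with the Gaussian kernel and penalty $C$, when the working sets are chosen in the best possible way. The answer is $l^{1+o(1)}(1/q+C/q!)$ in every fixed dimension $n$. The lower bound holds for all selection rules and all polynomially bounded $C$, under a local condition on the distribution. For bounded $q$ it shows that existing greedy rules are optimal up to a power of $\ln l$. The upper bound holds for $Cq\le l^{1/(n+1)}$ and allows subproblems to be solved partially. For $C$ a power of $l$ in this range, the polynomial dependence on $C$ disappears at the sharp threshold $q\sim\ln C/\ln\ln l$.

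**Keywords:** decomposition algorithm, support vector machine, working set selection, average-case complexity, lower bound

## 1 Introduction

Consider training samples $(x_i,y_i)\in\mathbb R^n\times\{\pm1\}$, $i=1,\dots,l$, and the Gaussian kernel $K(x,x')=e^{-\gamma|x-x'|^2}$. The bound-constrained SVM [12, 7] is trained by solving

$$\min_{\alpha}\ f(\alpha)=\tfrac12\alpha^TQ\alpha-\mathbf 1^T\alpha\qquad\text{s.t.}\quad 0\le\alpha_i\le C,\tag{1}$$

where $Q_{ij}=y_iy_j(K(x_i,x_j)+1)$. The standard SVM omits the term $+1$ and adds the constraint $y^T\alpha=0$.

Both problems are usually solved by decomposition [9, 15], which repeatedly optimizes over a working set of at most $q$ variables. Much effort has gone into choosing this set. Fan, Chen and Lin [3] and Glasmachers and Igel [6] used second order information to select pairs. Niu, Zhou, Zhao and Shi [14] treated general $q$ for problem (1). They started from the *ideal rule*, which takes the working set giving the largest decrease, and derived two inexpensive substitutes. They proved convergence and measured how the iteration count falls as $q$ grows. Their work leaves two questions. How much could any better rule save? How much can a larger working set save?

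Most existing theory gives upper bounds. Polynomial bounds that are linear in $C$ at fixed normalized accuracy appear in [8, 11, 19]. Recent rate analyses for greedy and cyclic selection include [16, 5]. For unconstrained quadratics, the benefit of larger random blocks has been related to the spectrum [13]. In the other direction, noisy data produce linearly many support vectors [17], each of which must be visited [1]. This gives a bound of order $l/q$, with no dependence on $C$. Kao, Chung, Sun and Lin [10] explained the slowdown at large $C$ for the linear kernel. For the Gaussian kernel on random data, we know of no earlier lower bound that grows with $C$ and applies to all rules.

We prove that the least possible number of iterations is

$$l^{o(1)}\Big(\frac lq+\frac{Cl}{q!}\Big).\tag{2}$$

The lower bound applies even to a rule that knows the whole matrix $Q$ and the solution, and that plans all its working sets in advance. It holds for data as simple as two overlapping normal distributions. For bounded $q$ it gives $Cl$ iterations up to a power of $\ln l$, which both algorithms of [14] attain. For growing $q$ we construct a matching sequence of steps when $Cq\le l^{1/(n+1)}$. This construction uses the solution and does not solve its subproblems exactly, so it proves sharpness but is not a practical solver. In dimension one we also match the lower bound using the ideal rule with exact subproblem solutions.

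Section 2 describes the algorithms and the data. Section 3 proves the lower bound, and Section 4 proves the upper bounds. Section 5 lists consequences and open cases.

## 2 The Algorithms and the Data

### 2.1 The decomposition algorithm framework

Throughout, $C\ge1$, $L=\ln l$, and $\alpha^*$ is a solution of (1). Write $F(\alpha)=Q\alpha-\mathbf 1$ for the gradient and $\|s\|_Q=(s^TQs)^{1/2}$. A vector is *$q$-sparse* if it has at most $q$ nonzero entries.

---

**Algorithm 1** General Decomposition Framework

**Step 0. Initialization.** Set $\alpha=0$.

**Step 1. Working Set Selection.** If the stopping test holds, stop. Otherwise choose a set $\mathcal B$ of at most $q$ indices, in any way.

**Step 2. Descent.** Choose $s$ supported on $\mathcal B$ such that $\alpha+s$ is feasible and $F(\alpha+s)^Ts\le0$. Replace $\alpha$ by $\alpha+s$ and return to Step 1.

---

We call such a step *admissible*. The inequality says that $f$ is nonincreasing on the segment from $\alpha$ to $\alpha+s$. Exact minimization over $\mathcal B$ is admissible, by its optimality condition.

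An admissible step decreases $f$ by $\frac12\|s\|_Q^2-F(\alpha+s)^Ts\ge\frac12\|s\|_Q^2$. Since $f(0)=0$ and $\mathbf 1^T\alpha\le Cl$, the steps $s^{(t)}$ and every iterate $\alpha$ satisfy

$$\sum_t\|s^{(t)}\|_Q^2\le2Cl,\qquad\|\alpha\|_Q^2\le2Cl.\tag{3}$$

The second bound holds at every feasible point with $f\le0$, including $\alpha^*$.

Fix constants $\tau\in(0,1)$ and $b>0$. We consider two stopping tests.

**(S1)** For all $i$, $F_i(\alpha)<-\tau$ implies $\alpha_i=C$, and $F_i(\alpha)>\tau$ implies $\alpha_i=0$.

**(S2)** $f(\alpha)-f(\alpha^*)\le ClL^{-b}$.

Test (S1) is the usual tolerance on the KKT conditions. Test (S2) asks only for inverse polylogarithmic accuracy in the normalized objective $f/(Cl)$.

### 2.2 The data model

The samples are independent draws from a fixed distribution, and $n$ and $\gamma$ are fixed. "With high probability" means with probability tending to one as $l\to\infty$. Implied constants never depend on $l$, $C$ or $q$. Let $p_\pm$ be the densities of the measures $\Pr(x\in\cdot\,,\ y=\pm1)$, where these exist.

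The lower bound needs only one small piece of noisy class boundary.

**Assumption 1.** There are a closed ball $D$ with center $x_0$ and radius $r_0$, constants $c_0>0$ and $\kappa\ge0$, and a $C^1$ function $\Gamma$ with $\Gamma(x_0)=0$ and $\nabla\Gamma(x_0)\neq0$, such that $p_\pm\ge c_0$ on $D$ and

$$\operatorname{sign}(\Gamma)\,(p_+-p_-)\ge c_0|\Gamma|^\kappa\quad\text{on } D\cap\{\Gamma\ne0\}.$$

Under this assumption we take $b\ge2(\kappa+n)+1$. The distribution is arbitrary outside $D$. Two normal classes with different means and the same nonsingular covariance satisfy the assumption with $\kappa=1$.

The construction in Section 4.2 uses a global condition.

**Assumption 2.** The inputs lie in $[0,1]^n$, and $c_0\le p_\pm\le1/c_0$ there.

Both assumptions hold, for example, if $x$ is uniform in the cube and is labelled by a hyperplane through the center, with each label flipped with probability $0.1$.

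### 2.3 The feature map

We use the explicit Gaussian feature map (see [18]):

$$\phi_1(t)=e^{-\gamma t^2}\Big(\sqrt{(2\gamma)^m/m!}\;t^m\Big)_{m\ge0},\qquad\psi(x)=\big(\phi_1(x^1)\otimes\dots\otimes\phi_1(x^n),\,1\big).$$

Here $x^j$ is the $j$-th coordinate of $x$. Put $w(s)=\sum_is_iy_i\psi(x_i)$ and $h_s(x)=\langle w(s),\psi(x)\rangle$. Then $\|w(s)\|=\|s\|_Q$, $\|\psi(x)\|=\sqrt2$, and $F_i(\alpha)=y_ih_\alpha(x_i)-1$.

**Lemma 1.** *Fix a bounded set in $\mathbb R^n$. For large $l$ and every $s$, some polynomial $P$ of degree at most $L$ satisfies $|h_s-P|\le\epsilon_l\|s\|_Q$ on that set, where $\epsilon_l=l^{-(\ln L)/3}$.*

*Proof.* The map $\zeta\mapsto\psi(\zeta x)$ is entire, with norm at most $\sqrt2e^{2\gamma|x|^2|\zeta|^2}$. The $m$-th Taylor coefficient of $h_s(\zeta x)$ is a homogeneous polynomial of degree $m$ in $x$. Cauchy's estimate on $|\zeta|=\sqrt L$ bounds it by $e^{O(L)}L^{-m/2}\|s\|_Q$. Summing over $m>L$ gives the claim. $\square$

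Note that $\epsilon_l$ decays faster than every power of $l$.

We also use two classical inequalities [2]. Suppose a polynomial of degree $m$ is bounded in absolute value by $M$ on an interval of length $2\rho$. Then its derivative is bounded by $mM/\rho$ at the midpoint (Bernstein), and by $m^2M/\rho$ on the whole interval (Markov).

## 3 Lower Bound Analysis

We measure the weighted imbalance between the two classes in a region of width about $1/L$. One sparse step can change this imbalance only slightly. At termination, however, it must be large somewhere.

Fix a smooth even probability density $\mu$, supported in the unit ball, whose Fourier transform $\chi$ is nonnegative. The self-convolution of a smooth even density supported in the ball of radius $1/2$ will do. Then $0\le\chi\le1$, $\chi(0)=1$, and $\chi$ decays faster than every power. For a frequency $\Omega$ and a center $a\in\mathbb R^n$, define

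$$g_a(x)=\chi(\Omega(x-a)),\qquad I_a(s)=\sum_is_iy_i\,g_a(x_i).$$

The next lemma adapts Turán's power sum method [20]. It needs no separation between the samples.

**Lemma 2.** *There is a constant $c_1$ such that, for $\Omega\ge\sqrt q$, every $a$ and every $q$-sparse $s$,*

$$|I_a(s)|\le\big(c_1\Omega/\sqrt q\big)^q\,\|s\|_Q.$$

*Proof.* Let $S(t)=\sum_is_iy_ie^{\mathrm it\cdot x_i}$. The Fourier representation of $K$ gives

$$(4\pi\gamma)^{-n/2}\int|S(t)|^2e^{-|t|^2/(4\gamma)}\,dt\le\|s\|_Q^2.\tag{4}$$

If $\omega$ has density $\mu$, then $|I_a(s)|\le\mathbb E|S(\Omega\omega)|$.

Put $m=\lceil\Omega\sqrt q\rceil$, so that $q\le m\le2\Omega\sqrt q$. Let $z_1,\dots,z_q$ lie on the unit circle, with repetitions allowed. The Newton interpolant of $z^{m-1}$ at these points is

$$\sum_{j=0}^{q-1}d_j\prod_{i\le j}(z-z_i).$$

The divided difference $d_j$ is the sum of all $\binom{m-1}{j}$ monomials of degree $m-1-j$ in $z_1,\dots,z_{j+1}$. The absolute values of the interpolant's coefficients therefore sum to at most

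$$\sum_{j<q}\binom{m-1}{j}2^j\le(2em/q)^q\le(4e\Omega/\sqrt q)^q.$$

Multiply the interpolant by $z$, and take as nodes the numbers $e^{\mathrm it\cdot x_i}$ for $i$ in the support of $s$. This gives

$$|S(mt)|\le(4e\Omega/\sqrt q)^q\sum_{j=1}^q|S(jt)|\qquad\text{for all }t.\tag{5}$$

Take $t=\Omega\omega/m$. For $1\le j\le q$, the vector $jt$ lies in the ball of radius $\sqrt q$ and has density at most $\|\mu\|_\infty(2\sqrt q)^n$. The Gaussian weight in (4) is at least $e^{-q/(4\gamma)}$ on this ball. Hence $\mathbb E|S(jt)|^2\le e^{O(q)}\|s\|_Q^2$. Taking expectations in (5) completes the proof. $\square$

**Lemma 3.** *Suppose Assumption 1 holds. Fix $A>0$ and $\delta\in(0,\frac12]$, and let $\Omega=L^{1+2\delta}$. With high probability the following holds for all $C\in[1,l^A]$. If $\alpha$ is feasible, has $f(\alpha)\le0$, and passes (S1) or (S2), then $|I_a(\alpha)|\ge ClL^{-b}$ for some $a$.*

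*Proof.* The function $g_a(x)$ is $O(\Omega)$-Lipschitz in $a$. Hoeffding's inequality on a $(1/l)$-net of $D$ shows that, with high probability,

$$\Big|\frac1l\sum_{i:\,y_i=y'}g_a(x_i)-\mathbb E\big[\mathbf 1_{y=y'}\,g_a(x)\big]\Big|\le l^{-1/3}\quad\text{for all }a\in D,\ y'=\pm1.\tag{6}$$

We assume (6), and the rest of the proof is deterministic.

(i) *Rounding.* Put $h=h_\alpha$ under (S1) and $h=h_{\alpha^*}$ under (S2). Define

$$\bar\alpha_i=\begin{cases}C,&y_ih(x_i)<1-\tau,\\0,&y_ih(x_i)>1+\tau,\\\alpha_i,&\text{otherwise.}\end{cases}$$

Under (S1) we have $\bar\alpha=\alpha$. Under (S2), convexity gives $\sum_iF_i(\alpha^*)(\alpha_i-\alpha_i^*)\le ClL^{-b}$. Every term is nonnegative, and at each rounded index $\bar\alpha_i=\alpha_i^*$ and $|F_i(\alpha^*)|>\tau$. In both cases,

$$\|\alpha-\bar\alpha\|_1\le ClL^{-b}/\tau.\tag{7}$$

(ii) *Finding a ball.* Let $r=L^{-1-\delta}$ and $c_2=|\nabla\Gamma(x_0)|$. We claim that there is a ball $U\subset D$ of radius $r$ throughout which one of the following holds:

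- (a) $h>1+\tau$;
- (b) $h<-1-\tau$;
- (c) $h>-1+\tau$ and $\Gamma\le-c_2r$;
- (d) $h<1-\tau$ and $\Gamma\ge c_2r$.

Suppose not. Since (a) and (b) fail and $h$ is continuous, every ball of radius $r$ in $D$ contains a point with $|h|\le2$. On the two balls of radius $r$ centered at $x_0\pm3r\nabla\Gamma(x_0)/c_2$ we have $\pm\Gamma\ge c_2r$ for large $l$. Since (c) and (d) fail, these balls contain points $x_+$ and $x_-$ with $h(x_+)\ge1-\tau$ and $h(x_-)\le-1+\tau$.

By (3), $|h|\le2\sqrt{Cl}$. Lemma 1 gives a polynomial $P$ of degree at most $L$ with $h-P=o(1)$ on $D$. Choose an integer $N=O(L)$ such that

$$H(x)=P(x)\big(1-|x-x_0|^2/r_0^2\big)^N$$

satisfies $|H|\le1$ for $r_0/2\le|x-x_0|\le r_0$. Let $M=\max_D|H|$. Bernstein's inequality gives $|\nabla H|\le O(L)M$ for $|x-x_0|\le3r_0/4$.

If $M>1$, the maximum is attained within $r_0/2$ of $x_0$. Within distance $r$ of that point there is a point with $|H|\le3$, so $M\le3+O(rL)M$. Since $rL\to0$, we obtain $M\le4$ in all cases. Consequently $H(x_+)-H(x_-)=O(rL)=o(1)$. But the factor multiplying $P$ is $1-o(1)$ at $x_\pm$, so this difference is at least $2(1-\tau)-o(1)$. The contradiction proves the claim.

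(iii) *The imbalance on $U$.* By the symmetry between the labels, assume (a) or (c). Put $\sigma(y)=-\mathbf 1_{y=-1}$ in case (a), and $\sigma(y)=y$ in case (c). The definition of $\bar\alpha$ gives $y_i\bar\alpha_i\le C\sigma(y_i)$ whenever $x_i\in U$.

Let $a$ be the center of $U$. Since $\Omega r=L^\delta$, we have $g_a=o(L^{-b})$ outside $U$, and $\int_Ug_a$ is at least a constant times $\Omega^{-n}$. By Assumption 1, for some constant $c_3>0$,

$$\mathbb E\big[\sigma(y)g_a(x)\mathbf 1_{x\in U}\big]\le-c_3r^\kappa\Omega^{-n}\le-c_3L^{1-b}.$$

Together with (6) and (7), this yields $I_a(\alpha)\le-Cl\big(c_3L^{1-b}-O(L^{-b})\big)\le-ClL^{-b}$. $\square$

**Theorem 1.** *Suppose Assumption 1 holds, and fix $A>0$ and $\varepsilon\in(0,1)$. With high probability the following holds simultaneously for all $C\in[1,l^A]$ and all $q$. Every run of Algorithm 1 that passes (S1) or (S2) after $T$ iterations satisfies*

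$$T\ge l^{1-\varepsilon}\Big(\frac1q+\frac C{q!}\Big).\tag{8}$$

*If $q\le L$, it also satisfies*

$$T\ge\frac{Cl}{L^{2b}}\Big(\frac q{L^{2+\varepsilon}}\Big)^q.\tag{9}$$

*Proof.* Apply Lemma 3, with $\delta=\varepsilon/5$, to the last iterate $\alpha=\sum_ts^{(t)}$. If $q\le L$, then Lemma 2, the Cauchy–Schwarz inequality and (3) give

$$ClL^{-b}\le\sum_t|I_a(s^{(t)})|\le\big(c_1\Omega/\sqrt q\big)^q\sqrt{2TCl}.$$

Since $2c_1^2\Omega^2\le L^{2+\varepsilon}$ for large $l$, this proves (9). For every $q$ we also have $|I_a(s^{(t)})|\le Cq$, and hence

$$T\ge lL^{-b}/q.\tag{10}$$

Let $q_0=2(A+1)L/\ln L$. If $q\ge q_0$, then $(q-1)!\ge l^A\ge C$ for large $l$, and (10) implies (8). If $q<q_0$, use (9) with a smaller parameter $\varepsilon'$. From $q!\ge(q/e)^q$ and $q\ln(L/q)=o(L)$ we get

$$q!\Big(\frac q{L^{2+\varepsilon'}}\Big)^q\ge\exp\big(-2q\ln(L/q)-q-\varepsilon'q\ln L\big)\ge l^{-2(A+1)\varepsilon'-o(1)}.$$

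Taking $\varepsilon'=\varepsilon/(4A+4)$ and combining with (10) proves (8). $\square$

**Remark.** Theorem 1 also holds for the standard SVM, where (S1) is imposed on $F(\alpha)+\beta y$ for some offset $\beta\in\mathbb R$. Inequalities (3) and (4) remain valid. In Lemma 3, include the offset in $h$, using the optimal offset under (S2). Then (7) still holds, because $y^T(\alpha-\alpha^*)=0$. In part (ii), $|h|\le2$ at some point, so $|h|=O(\sqrt{Cl})$ everywhere. Nothing else changes.

## 4 Upper Bound Analysis

### 4.1 Small working sets

The two rules of [14] give index $i$ the score $\min F_id$ or $\min\,(F_id+\frac12Q_{ii}d^2)$. The minimum is over $|d|\le1$ with $0\le\alpha_i+d\le C$. The working set contains an index of smallest score, and the subproblem is solved exactly. The following routine estimate holds for all data.

**Proposition 1.** *Both algorithms of [14] pass (S2) within $4ClL^{2b}$ iterations. From any feasible point with $f\le0$, exact minimization over single indices violating (S1) reaches (S1) within $l+8Cl/\tau^2$ iterations.*

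*Proof.* If (S2) fails, convexity gives an index $i$ for which $d=(\alpha_i^*-\alpha_i)/C$ satisfies $F_id<-L^{-b}$. This $d$ is allowed in the scores. Since $Q_{ii}=2$, multiplying any allowed $d$ with $F_id<-L^{-b}$ by $L^{-b}/2$ gives a step that decreases $f$ by at least $L^{-2b}/4$. Either rule therefore gains at least this much, and the total decrease is at most $Cl$.

A step on a violating index gains at least $\tau^2/4$ if it ends in $(0,C)$ or crosses the whole interval. Any other step takes an interior variable to a bound. The number of such steps is at most $l$ plus the number of steps ending in $(0,C)$. $\square$

### 4.2 Working sets of general size

In this subsection Assumption 2 holds, $q\ge4$, and $Cq\le l^{1/(n+1)}$. We write $X\lesssim Y$ for $X\le l^{o(1)}Y$, uniformly in all parameters that vary.

Let $k$ be the largest integer with $k\le q-3$ and $k^k\le Cq$, and put $\eta=k^{-k/2}$. Then $k=O(L/\ln L)$, so $e^{O(k)}\lesssim1$. Either $k=q-3$ or $(k+1)^{k+1}>Cq$, and therefore

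$$\eta^2\lesssim\frac1{q!}+\frac1{Cq},\qquad\eta^{-2(n+1)}\le l.\tag{11}$$

Divide the cube into $N_0=\Delta^{-n}$ cells of side $\Delta=1/\lfloor(l/L^2)^{1/n}\rfloor$. Then $N_0\gtrsim l$ and $\Delta\lesssim\eta$. By Chernoff's bound, with high probability every cell contains $O(L^2)$ samples, including at least one of each label. We assume this from now on.

Choose one positive and one negative sample in each cell $V$, and let $v_V\in\mathbb R^l$ be the sum of their unit vectors. Since $\psi$ is Lipschitz, $\|v_V\|_Q=O(\Delta)$.

We will travel from $0$ to $\alpha^*$ through an interior point $z$.

**Lemma 4.** *There are a number $\Lambda$ with $1\le\Lambda\lesssim1$ and a point $z\in[C/(2\Lambda),C/2]^l$ with the following property. Let $\beta$ lie on the segment $[0,z]$ with $d=z$, or on the segment $[z,\alpha^*]$ with $d=\alpha^*-z$. Then $\|d\|_Q\le2\sqrt{Cl}$, and*

$$\|F(\beta)\|_\infty\lesssim1,\qquad F(\beta)^Tv_V\le-1\ \text{ for all }V,\qquad-F(\beta)^Td\gtrsim Cl.\tag{12}$$

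*Proof.* Given $s$, let $P$ be the polynomial of Lemma 1, and let $M$ be the maximum of $|P|$ on the cube. By Markov's inequality, $P$ has constant sign and $|P|\ge M/2$ on a subcube of side $1/(4nL^2)$. For a suitable $\Lambda=O(L^{2n+2})$, this subcube contains at least $2l/\Lambda$ cells. Each has a sample whose label is opposite to the sign of $P$. Hence, with the supremum taken over the cube,

$$\|h_s\|_\infty\le\frac\Lambda l\sum_i\big(-y_ih_s(x_i)\big)_++3\epsilon_l\|s\|_Q.\tag{13}$$

Let $\xi_i=(-F_i(\alpha^*))_+$. The KKT conditions give $C\sum_i\xi_i=\mathbf 1^T\alpha^*-\|\alpha^*\|_Q^2\le Cl$. Thus (13) gives $\|h_{\alpha^*}\|_\infty\le\Lambda+1$. By Lemma 1 and Markov's inequality, $h_{\alpha^*}$ varies by $o(1)$ on each cell.

Let $z$ minimize $\|z\|_Q$ over $[C/(2\Lambda),C/2]^l$. Then $z$ also minimizes the linear function $z'\mapsto z^TQz'$ over this box. By (13),

$$\|z\|_Q^2\le\frac{Cl}{2\Lambda}\|h_z\|_\infty-\frac C2\sum_i\big(-y_ih_z(x_i)\big)_+\le2Cl\epsilon_l\|z\|_Q.$$

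So $\|z\|_Q\le1/l$. Together with (3), this bounds $\|d\|_Q$.

On both segments, $h_\beta=th_{\alpha^*}+o(1)$ for some $t\in[0,1]$. This gives the first bound in (12). It also gives $F(\beta)^Tv_V=-2+o(1)$, which implies the second.

On the first segment, $-F(\beta)^Tz\ge\mathbf 1^Tz-\|z\|_Q^2\gtrsim Cl$. On the second, convexity and the KKT conditions give

$$-F(\beta)^Td\ge-F(\alpha^*)^T(\alpha^*-z)\ge\frac C2\sum_i\xi_i\ge-\frac C2\sum_VF(\alpha^*)^Tv_V\ge\frac{CN_0}2.\qquad\square$$

The next lemma explains why the dimension does not appear in (2). Each piece it produces is supported near a single line.

**Lemma 5.** *If $\|d\|_\infty\le C$ and $\|d\|_Q\le2\sqrt{Cl}$, then $d$ is a finite sum of $(k+1)$-sparse vectors $u$ such that*

$$\sum_u\|u\|_Q\lesssim\eta Cl,\qquad\sum_u|u_i|\lesssim C\quad\text{for every }i.$$

We call $\sum_u|u_i|$ the *load* on index $i$.

*Proof.* (i) *Interpolation along a line.* Fix $\theta\in[0,1)^n$. In coordinate $j$ use the nodes $t_{jm}=(m+\theta_j)/k$ for $0\le m<k$. Let $P_{jm}$ be their Lagrange polynomials. The absolute values of the coefficients of $P_{jm}$ sum to at most

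$$\frac{(2k)^{k-1}}{m!\,(k-1-m)!}\le(4e)^k\lesssim1.$$

Put $\lambda_{jm}(t)=P_{jm}(t)e^{\gamma(t_{jm}^2-t^2)}$, and let $x[j,t]$ be $x$ with its $j$-th coordinate replaced by $t$. Define a linear operator on finite combinations of point masses by

$$R_j\delta_x=\sum_m\lambda_{jm}(x^j)\,\delta_{x[j,t_{jm}]}.$$

The function $\Phi(t)=e^{\gamma t^2}\psi(x[j,t])$ is entire, with $\|\Phi(\zeta)\|\le\sqrt2e^{\gamma|\zeta|^2}$. The interpolation remainder formula for $\Phi$ and Cauchy's estimate on circles of radius $\sqrt k$ give, for $x$ in the cube,

$$\Big\|\psi(x)-\sum_m\lambda_{jm}(x^j)\psi(x[j,t_{jm}])\Big\|\le\max_{[0,1]}\frac{\|\Phi^{(k)}\|}{k!}\le e^{O(k)}k^{-k/2}.\tag{14}$$

(ii) *Telescoping.* Let $\nu_0=\sum_id_iy_i\delta_{x_i}$ and $\nu_j=R_j\nu_{j-1}$. Then

$$\nu_0=\sum_{j=1}^n(\nu_{j-1}-R_j\nu_{j-1})+\nu_n.\tag{15}$$

Before coinciding atoms are combined, $\nu_j$ has $lk^j$ atoms, each of absolute weight $\lesssim C$. The sum over $j$ thus consists of $\lesssim l$ pieces. Each is a multiple of some $\delta_x-R_j\delta_x$, with coefficient $\lesssim C$ in absolute value.

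Combine the atoms of $\nu_n$ into $k^n$ atoms and treat each as one more piece. Their weights are

$$\sum_id_iy_i\prod_j\lambda_{jm_j}(x_i^j).$$

The function $e^{-\gamma t^2}t^m$ is $\sqrt{m!/(2\gamma)^m}$ times a coordinate of $\phi_1(t)$. Each weight is therefore the inner product of $w(d)$ with a vector of norm $\lesssim\eta^{-n}$. By (11), its absolute value is $\lesssim\eta^{-n}\sqrt{Cl}\le\eta Cl$.

(iii) *Returning to the samples.* Replace each atom $\delta_{x_i}$ of $\nu_0$ by $y_i$ times the $i$-th unit vector. For $j\ge1$, replace each atom of $\nu_j$ by the unit vector of the chosen positive sample in its cell. Identity (15) becomes a decomposition of $d$ into $(k+1)$-sparse vectors. Each replacement changes the feature vector by $O(\Delta)\lesssim\eta$. With (14), this gives $\sum_u\|u\|_Q\lesssim\eta Cl$ for every $\theta$.

(iv) *Spreading the load.* Let $\theta$ be uniformly random, and fix a cell. At most $O(L^2)\Delta^{-j}$ samples have their last $n-j$ coordinates in the corresponding sides of this cell. Each of them contributes on average $(k\Delta)^j$ atoms of $\nu_j$ to the cell. The expected number of atoms in the cell is thus $\lesssim1$, so the expected load on every index is $\lesssim C$.

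The mean of a bounded random vector in $\mathbb R^l$ is a finite convex combination of its values. Apply this to the load vector, and take the same combination of the decompositions. $\square$

These pieces need not be descent directions. We correct this with the vectors $v_V$.

**Lemma 6.** *There is a number $B$ with $1\le B\lesssim1$ such that the following holds. Let $\beta$ and $\beta'=\beta+\rho d$, with $\rho>0$, lie on one of the segments of Lemma 4. Suppose every coordinate of $\beta$ is at distance at least $\rho BC$ from both $0$ and $C$. Then $\beta'$ can be reached from $\beta$ in $\lesssim l/q+\rho\eta^2Cl$ admissible steps.*

*Proof.* Write $F'=F(\beta')$ and $G=-F'^Td$. For the pieces $u$ of Lemma 5 put

$$m_u=\|u\|_1+\|u\|_Q/\eta,\qquad M=\sum_um_u\lesssim Cl,\qquad a_u=F'^Tu+Gm_u/M.$$

By (12) and $G\le\|F'\|_\infty M$, we have $1\lesssim G/M\lesssim1$. Hence $|a_u|\lesssim m_u$. Also $\sum_ua_u=0$. For each piece $u$ and each cell $V$, form

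$$\tilde u=\frac1{N_0}\Big(u-\frac{a_u}{F'^Tv_V}\,v_V\Big).$$

These vectors are $(k+3)$-sparse and sum to $d$. They satisfy $-F'^T\tilde u=Gm_u/(MN_0)$ and $\|\tilde u\|_Q\lesssim\eta m_u/N_0$. So, for some $\tilde\eta\lesssim\eta$,

$$\|\tilde u\|_Q\le\tilde\eta\,(-F'^T\tilde u).\tag{16}$$

The additional load on any index is at most $\sum_u|a_u|/N_0\lesssim C$. Choose $B$ so that all loads are at most $BC$.

Apply Carathéodory's theorem for cones to the vectors $(\tilde u,|\tilde u|)\in\mathbb R^{2l}$, where the absolute value is entrywise. It replaces the family by at most $2l$ positive multiples of its members, with the same sum and the same loads. Add these in groups of at most $\lfloor q/(k+3)\rfloor$, using as few groups as possible. We obtain $\lesssim l/q$ vectors that are $q$-sparse, satisfy (16), and have no larger loads.

Multiply each vector by $\rho$ and cut it into the fewest equal parts $s$ with $-F'^Ts\le\tilde\eta^{-2}$. There are $\lesssim l/q+\rho G\tilde\eta^2\lesssim l/q+\rho\eta^2Cl$ parts. By (16), each satisfies $\|s\|_Q^2\le-F'^Ts$.

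It remains to order the parts. Every order is feasible, because the loads are at most $\rho BC$. At a current point $\alpha$, the unused parts sum to $\beta'-\alpha$. The numbers $(\alpha-\beta')^TQs$ over these parts sum to $-\|\beta'-\alpha\|_Q^2$, so one of them is nonpositive. For that part,

$$F(\alpha+s)^Ts=F'^Ts+(\alpha-\beta')^TQs+\|s\|_Q^2\le0.$$

Take this step and repeat. $\square$

**Theorem 2.** *Suppose Assumption 2 holds, and fix $\varepsilon>0$. With high probability the following holds for all $C\ge1$ and $q\ge1$ with $Cq\le l^{1/(n+1)}$. Some run of Algorithm 1 reaches a point passing both (S1) and (S2) within*

$$l^{1+\varepsilon}\Big(\frac1q+\frac C{q!}\Big)$$

*iterations.*

*Proof.* For $q\le3$, apply the two parts of Proposition 1 in succession. Now let $q\ge4$ and $t_0=l^{-4}$.

First move from $0$ to $t_0z$, changing $q$ coordinates at a time. All gradient entries remain $-1+o(1)$, so these steps are admissible.

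Every coordinate of $tz$ and of $\alpha^*+t(z-\alpha^*)$ is at distance at least $tC/(2\Lambda)$ from both bounds. Lemma 6 therefore lets us advance along either segment by any $\rho\le t/(2\Lambda B)$. Increase $t$ from $t_0$ to $1$ on the first segment, and decrease it from $1$ to $t_0$ on the second. This takes $O(\Lambda BL)\lesssim1$ applications, whose values of $\rho$ sum to at most $2$. By (11), the number of steps is

$$\lesssim\frac lq+\eta^2Cl\lesssim\frac lq+\frac{Cl}{q!}.$$

Now $\|\alpha-\alpha^*\|_\infty\le t_0C$. Throughout this neighborhood, $\|F(\alpha)-F(\alpha^*)\|_\infty\le2t_0Cl=o(1)$. Set $\alpha_i=\alpha_i^*$ for all $i$ with $|F_i(\alpha^*)|>\tau/2$, again $q$ at a time. These steps are admissible, since the corresponding gradient entries keep their signs.

The final point passes (S1). Its objective gap is at most $\|F(\alpha)\|_\infty t_0Cl=o(1)$, so it also passes (S2). $\square$

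Theorems 1 and 2 together give the main result.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $T^*$ be the least number of iterations in which Algorithm 1 can reach a point passing (S1). With high probability, uniformly for $Cq\le l^{1/(n+1)}$,*

$$T^*=l^{1+o(1)}\Big(\frac1q+\frac C{q!}\Big).$$

*The same holds for (S2). In particular, let $C=l^a$ with $0<a<1/(n+1)$, and let $q=\lceil\theta\ln l/\ln\ln l\rceil$ with fixed $\theta>0$. Then*

$$T^*=l^{\,1+\max(a-\theta,\,0)+o(1)}.$$

*Proof.* Combine the two theorems, letting $\varepsilon\to0$ sufficiently slowly. In the last case, Stirling's formula gives $q!=l^{\theta+o(1)}$. $\square$

### 4.3 The ideal rule in dimension one

When $n=1$, no planning is needed and the subproblems may be solved exactly. The proof uses sparse vertices of a polytope, as in the rate-certifying sets of List and Simon [11].

**Proposition 2.** *Let $x_i\in[0,1]$, $2\le q\le L$ and $C\le l^A$. With exact subproblem solutions, the ideal rule passes (S2) within $l^{1+o(1)}(1/q+C/q!)$ iterations.*

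*Proof.* Let $k=\min(q-1,\lceil q_0\rceil)$, with $q_0$ as in the proof of Theorem 1. By (14), there is a linear map $W:\mathbb R^l\to\mathbb R^k$ such that $Wu=0$ implies $\|u\|_Q\le\tilde\eta\|u\|_1$. Here $\tilde\eta^2=e^{O(k)}k^{-k}\lesssim1/q!+1/C$.

At an iterate $\alpha$, put $d=\alpha^*-\alpha$. Consider the polytope of vectors $u$ such that each $u_i$ is a nonnegative multiple of $d_i$, $Wu=Wd$, and $\|u\|_1=\|d\|_1$. Its vertices are $(k+1)$-sparse and satisfy $\|u\|_Q\le\|d\|_Q+2\tilde\eta Cl$. Write $d$ as a convex combination of at most $l$ vertices, and call the weighted summands $s$. Each $\alpha+ts$ with $0\le t\le1$ is feasible.

Let $G$ be the decrease achieved by the ideal rule. For $0<t\le1$ we have $-F(\alpha)^Ts\le G/t+t\|s\|_Q^2/2$. Minimizing over $t$ gives $-F(\alpha)^Ts\le G+\sqrt{2G}\|s\|_Q$. Sum over $s$, and use

$$-F(\alpha)^Td=f(\alpha)-f(\alpha^*)+\tfrac12\|d\|_Q^2,\qquad\sqrt{2G}\,\|d\|_Q\le G+\tfrac12\|d\|_Q^2.$$

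The result is

$$f(\alpha)-f(\alpha^*)\le(l+1)G+2\sqrt{2G}\,\tilde\eta Cl.$$

While (S2) fails, this forces $G\gtrsim\min(C,\tilde\eta^{-2})$. The total decrease is at most $Cl$, so there are $\lesssim l+Cl/q!$ iterations. Since $q\le L$, this is the stated bound. $\square$

## 5 Conclusions and Future Work

On noisy data satisfying Assumption 1, with bounded working sets and polynomially bounded $C$, every decomposition algorithm needs $Cl$ iterations up to logarithmic factors. By (9) and Proposition 1, the simple rules of [14] reach (S2) within such a factor of the best possible sequence. Neither full second order information nor unlimited planning can improve the exponent. Larger working sets can, and Theorem 3 measures the gain: the term $Cl$ is divided by $q!$, up to a factor $l^{o(1)}$.

The lower bound also separates decomposition from methods with momentum on ordinary data. Accelerated coordinate descent [4] has expected objective gap $O(C^2l^3/T^2)$ after $T$ coordinate updates on problem (1). Its expected gap reaches the level in (S2) after $O(l\sqrt C\,L^{b/2})$ updates. Up to logarithmic factors, this is $\sqrt C$ times fewer than any selection rule needs with bounded working sets.

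Three cases remain open. For $n\ge2$, we have not shown that the factorial gain is attainable when every subproblem is solved exactly, or by an inexpensive rule. The matching upper bound for growing $q$ is also not established for $n\ge2$ beyond $Cq\le l^{1/(n+1)}$. Finally, our results are asymptotic with $n$ and $\gamma$ fixed, and it would be useful to let both grow with $l$.
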